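# An Asymptotically Exact LMI Design for Robust $L_2$-$L_\infty$ State Estimation of Markovian Jumping Neural Networks under the Weighted Try-Once-Discard Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L_2$-$L_\infty$ state estimation for delayed Markovian jumping neural networks with partially known transition probabilities under the weighted try-once-discard protocol. The activation may be known only through a sector bound, or it may be a known Lipschitz function with directional slopes at zero and at infinity. We require exponential mean-square stability of the network and the estimate, and some finite gain from initial data and measurement perturbations. Let $\gamma^*$ be the infimum of the levels achieved by all causal estimators meeting these requirements. We construct a family of linear matrix inequalities that has a feasible member for every $\gamma>\gamma^*$ and none for $\gamma<\gamma^*$. Each solution gives a finite-memory piecewise-linear estimator. This improves the nonconvex sufficient condition of Zou and Chen. The inequalities can be very large, and we show that deciding whether $\gamma^*=0$ is NP-hard even for linear networks. In one example $\gamma^*=0$, while every linear estimator with gains scheduled on the modes and transmitting nodes has level at least $2-\sqrt3$.

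## 1 Introduction

Neural networks whose parameters change abruptly at random times are commonly modelled as Markovian jumping neural networks (MJNNs). Their behaviour depends on the transition probabilities, which are seldom all available. For linear jump systems, partially known probabilities were treated in [2, 3]. Families of linear matrix inequalities (LMIs) that become necessary as a memory parameter grows were found for such systems in [4, 5].

The neuron states usually have to be estimated from noisy outputs. The $L_2$-$L_\infty$ index bounds the peak mean-square error by the energy of the disturbance. Sufficient design conditions for MJNNs appear in [6] for this index, and in [7] for partially unknown probabilities. For deterministic nonlinear systems, there are robustly stable moving-horizon estimators [8] and finite-memory filters that are almost optimal in a set-membership sense [9].

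When sensors share a channel, a protocol decides which of them transmits. The weighted try-once-discard (WTOD) protocol [10, 11] selects the node whose output differs most from its last transmitted value. Protocol-based estimation for MJNNs was studied in [12], and set-membership filters under the WTOD protocol were designed in [13, 14].

The closest work is that of Zou and Chen [1], which combines all these features. Their main result [1, Theorem 3] is a sufficient condition for an observer whose gain depends on the current mode and node. It contains a nonconvex constraint $PX=I$. To our knowledge, the other designs for MJNNs under this protocol also give sufficient conditions for a prescribed estimator structure, and the best achievable level has not been characterized.

We characterize that level under Assumption 1, among all causal estimators with the stability and robustness properties of Definition 1. The contributions are as follows.

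1. Any such estimator can be replaced by a finite-memory one, at a loss that is exponentially small in the memory (Theorem 1). It can then be made piecewise linear at an arbitrarily small further loss (Theorem 2).
2. A family of LMIs, jointly convex in the gains and $\gamma^2$, reaches every level above the optimum (Theorem 3).
3. The family reaches a smaller level than any certificate of [1]. In fact, those certificates never improve on the estimator $\hat z\equiv0$ (Corollary 1). The observer structure itself can lose an unbounded factor, however its gains are chosen (Section 4).
4. Solvability is undecidable in general, as a consequence of [15]. For linear networks, approximating the optimal level within any factor is NP-hard (Theorem 4).

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\mathbb E$ is expectation over the Markov chain. For a symmetric matrix, $P>0$ and $P\ge0$ mean positive definite and positive semidefinite. The letter $c$ denotes positive constants that may change from line to line.

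## 2 Model Description and Lemmas

### 2.1 The MJNN Model

Let $r_k$ be a homogeneous Markov chain on $S=\{1,\dots,N\}$. Its transition matrix $\pi$ lies in the nonempty polytope $\Pi$ of stochastic matrices that agree with the known entries. For $r_k=i$, the network is

$$
\begin{aligned}
x(k+1)&=A_ix(k)+B_i\varphi(k)+C_i\varphi(k-\tau(k))+D_{1i}\omega(k),\\
y(k)&=E_ix(k)+D_{2i}v(k)+u(k),\\
z(k)&=M_ix(k).
\end{aligned}\tag{1}
$$

Here $\varphi(k)$ is the activation, and the integer delay satisfies $1\le\tau_1\le\tau(k)\le\tau_2$. The disturbance $w=(\omega,v)$ is deterministic. The term $u$ is a measurement perturbation, such as round-off. The model of [1] has $u=0$.

**Assumption 1.** There are a known matrix $G$ and a known globally Lipschitz map $f$ with $f(0)=0$ such that

$$
\varphi(k)=f(x(k))+\|Gx(k)\|\,\delta(k),\qquad\|\delta(k)\|\le1,\quad k\ge-\tau_2. \tag{2}
$$

Moreover, $f_t(x):=tf(x/t)$ converges for every $x$, both as $t\to0^+$ and as $t\to\infty$.

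The maps $f_t$ share one Lipschitz constant, so both limits are locally uniform. We write $f_0$ for the limit as $t\to0^+$.

**Remark 1.** With $G=0$, Assumption 1 covers known activations such as $\tanh$, saturation and ReLU. The sector condition $(\varphi-F_1x)^T(\varphi-F_2x)\le0$ of [1] is the case $f(x)=\frac12(F_1+F_2)x$, $G=\frac12(F_2-F_1)$. When $G\neq0$, optimality refers to the worst case over time-varying $\delta$.

### 2.2 The Protocol

The output is divided among sensor nodes $m=1,\dots,\mathfrak M$ with weights $Q_m>0$. Replacing $y_m$ by $Q_m^{1/2}y_m$, we may assume $Q_m=I$. Let $\Phi_m$ be the coordinate projection onto node $m$, and let $\bar y$ be the vector of last transmitted values. The protocol is

$$
\nu(k)=y(k)-\bar y(k-1),\qquad o(k)\in\arg\max_m\|\Phi_m\nu(k)\|,\qquad \bar y(k)=\bar y(k-1)+\Phi_{o(k)}\nu(k). \tag{3}
$$

Ties are resolved arbitrarily. Put $\mathbf x(k)=(x(k),\dots,x(k-\tau_2))$ and $\xi(k)=(\mathbf x(k),\bar y(k-1))$.

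A *run* is a solution of (1)–(3), defined on every mode path from a given $r_0$, in which $\tau(k),\delta(k),u(k),o(k)$ are functions of $r_0,\dots,r_k$. We write $\|u(k)\|_\infty$ for the maximum of $\|u(k)\|$ over these paths. Conditionally on $r_0,\dots,r_l$, the continuation of a run from time $l$ is again a run. We call this *restarting* at time $l$.

### 2.3 The State Estimator

An *estimator* is any sequence of Borel maps

$$
\hat z(k)=g_k\big(r_0,\dots,r_k;\ \tau(0),\dots,\tau(k-1);\ o(0),\dots,o(k-1);\ \bar y(-1),\dots,\bar y(k-1)\big). \tag{4}
$$

This is the information used by the observer of [1].

**Definition 1.** Let $\gamma>0$. An estimator is *$\gamma$-admissible* if there are $\beta>0$ and $\lambda\in(0,1)$ such that the following hold for all $\pi\in\Pi$, all runs and all $k\ge0$.

1) If $w=0$ and $u=0$, then $\mathbb E\{\|\xi(k)\|^2+\|\hat z(k)\|^2\}\le\beta\lambda^k\|\xi(0)\|^2$.

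2) The error satisfies

$$
\mathbb E\|z(k)-\hat z(k)\|^2\le\gamma^2\sum_{l<k}\|w(l)\|^2+\beta\Big(\|\xi(0)\|^2+\sum_{l<k}\|u(l)\|_\infty^2\Big). \tag{5}
$$

Let $\gamma^*$ be the infimum of the levels $\gamma$ for which such an estimator exists, with $\inf\varnothing=\infty$.

**Remark 2.** For $\xi(0)=0$ and $u=0$, (5) is the usual $L_2$-$L_\infty$ bound. Since [1] measures the energy of $(w,w)$, its level $\gamma$ corresponds to $\sqrt2\gamma$ here. As in [1], requirement 1) includes stability of the network. The exponential rate and the $\beta$-terms strengthen the specification of [1], and our necessity statements refer to this stronger specification. No value of $\beta$ is prescribed.

**Lemma 1** (Putinar [16]). *Let $\chi_1,\dots,\chi_s$ be real polynomials in a vector $e$, one of which has the form $c-\|e\|^2$. Every polynomial that is positive on $\{\chi_1\ge0,\dots,\chi_s\ge0\}$ equals $\varsigma_0+\sum_j\varsigma_j\chi_j$ for some sums of squares $\varsigma_j$.*

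Once the degrees are bounded, such an identity is an LMI condition on the Gram matrices of the $\varsigma_j$ [17].

A *feature* is a function

$$
\psi(d)=\max_j\,(p_j^Td-q_j)
$$

with finitely many pieces, rational coefficients and $\min_jq_j=0$. The next lemma is an application of the Stone–Weierstrass theorem. See [18] for related approximation on unbounded domains.

**Lemma 2.** *Suppose that $g(0)=0$ and that $(e,s)\mapsto g(se)/s$ extends continuously to $\{\|e\|=1\}\times[0,\infty]$. For every $\varepsilon>0$ there are a vector $\psi$ of features and a matrix $K$ with $\|g(d)-K\psi(d)\|\le\varepsilon\|d\|$ for all $d$.*

**Proof.** We may take $g$ scalar. First allow real coefficients. Features are then closed under sums, positive multiples and maxima. Since $\max(\psi_1-\psi_2,0)=\max(\psi_1,\psi_2)-\psi_2$, their differences form a vector lattice. Each quotient $\psi(se)/s$ extends continuously to the stated compact set.

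A vector lattice of continuous functions on a compact space is dense if it interpolates arbitrary values at any two points [19]. Points $(e,s),(e',s')$ with $e\ne e'$ are handled by the two features $\max(0,\pm(e-e')^Td)$. If $e=e'$ and $s<q<s'$, use $e^Td$ and $\max(0,e^Td-q)$.

Finally, small changes of the $p_j$ and of the positive $q_j$ change $\psi(d)/\|d\|$ uniformly little, because pieces with $q_j>0$ are inactive near zero. Hence rational coefficients suffice. ∎

## 3 Main Results

We first show that stability gives the network and the protocol a fading memory.

**Lemma 3.** *Let Assumption 1 hold and let $\gamma^*<\infty$. There are $c_1>0$ and $\lambda_1\in(0,1)$ such that, for all runs and all $\pi\in\Pi$,*

$$
\mathbb E\|\xi(k)\|^2\le c_1\Big(\lambda_1^k\|\xi(0)\|^2+\sum_{l<k}\lambda_1^{k-1-l}\big(\|w(l)\|^2+\|u(l)\|_\infty^2\big)\Big). \tag{6}
$$

**Proof.** Choose $k_0\ge1$ with $\beta\lambda^{k_0}\le1/4$ in requirement 1). Compare a run with one that has the same $\mathbf x(0),\delta,\tau$, but has $w=0$, $u=0$ and $\bar y(-1)=0$. The right side of (2) is Lipschitz in $x$, uniformly in $\delta$. Hence the squared distance between the two values of $\mathbf x(k_0)$ is at most $c\sum_{l<k_0}\|w(l)\|^2$, and

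$$
\mathbb E\|\mathbf x(k_0)\|^2\le\tfrac12\|\mathbf x(0)\|^2+c\sum_{l<k_0}\|w(l)\|^2.
$$

Restart at the multiples of $k_0$, and use $\|\mathbf x(k+1)\|\le c(\|\mathbf x(k)\|+\|w(k)\|)$ in between. This proves (6) with $\mathbf x(k)$ on the left.

For $\bar y$ we use the contraction property of the protocol [11]. With $\varrho=\sqrt{1-1/\mathfrak M}$, (3) gives $\|y(k)-\bar y(k)\|\le\varrho\|\nu(k)\|$. Thus $\|\bar y(k)\|\le\varrho\|\bar y(k-1)\|+2\|y(k)\|$, and by convexity

$$
\|\bar y(k)\|^2\le\varrho\|\bar y(k-1)\|^2+c\big(\|x(k)\|^2+\|w(k)\|^2+\|u(k)\|^2\big).
$$

A convolution of two decaying geometric sequences is bounded by a third, so (6) follows. ∎

The next theorem limits the memory of an estimator by averaging restarted copies of it.

**Theorem 1.** *Let Assumption 1 hold, and suppose that a $\gamma_0$-admissible estimator exists. There are $\kappa,\beta_1>0$ with the following property. For every $L\ge0$, some estimator using only the last $L$ steps satisfies, for all runs, all $\pi\in\Pi$ and all $k\ge L$,*

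$$
\mathbb E\|z(k)-\hat z(k)\|^2\le\gamma_{(L)}^2\sum_{l<k}\|w(l)\|^2+\beta_1\Big(\lambda_1^{k-L}\|\xi(0)\|^2+\sum_{l<k}\|u(l)\|_\infty^2\Big), \tag{7}
$$

*where $\gamma_{(L)}^2=\gamma_0^2\big/\big(1-(1+\kappa)^{-L-1}\big)$.*

**Proof.** Let $(g_k)$ satisfy (5) with constants $\gamma_0,\beta_0$. Let $\hat z_j(k)$ be $g_j$ applied to the run restarted at time $k-j$. Then

$$
\mathbb E\|z(k)-\hat z_j(k)\|^2\le\gamma_0^2\sum_{l=1}^j\|w(k-l)\|^2+\beta_0\mathbb E\|\xi(k-j)\|^2+\beta_0\sum_{l<k}\|u(l)\|_\infty^2 .
$$

Put $\kappa=\gamma_0^2(1-\lambda_1)/(\beta_0c_1)$ and $a_j=a_0(1+\kappa)^j$, where $a_0$ is fixed by $\sum_{j=0}^La_j=1$. Define $\hat z(k)=\sum_{j=0}^La_j\hat z_j(k)$, and apply convexity and (6).

For $l\ge1$ let $l'=\min(l,L+1)$. The resulting coefficient of $\|w(k-l)\|^2$ is

$$
\gamma_0^2\sum_{j=l'}^La_j+\beta_0c_1\sum_{j<l'}a_j\lambda_1^{l-1-j}
\le\gamma_0^2\,\frac{a_{L+1}-a_{l'}}{\kappa}+\frac{\beta_0c_1a_{l'}}{1-\lambda_1}
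=\frac{\gamma_0^2a_{L+1}}{\kappa}=\gamma_{(L)}^2 .
$$

The remaining terms are bounded as in (7) with $\beta_1=\beta_0(1+c_1)$. ∎

Next, we describe the runs on a window $[0,h]$. The mode paths $a=(r_0,\dots,r_l)$, $l\le h$, from a fixed $r_0$ are the vertices of a tree. A vertex is *inner* if $l<h$. A leaf $r$ has probability $\pi[r]=\prod_{l<h}\pi_{r_lr_{l+1}}$.

A *labelling* $\sigma$ of depth $h$ specifies $r_0$, and a delay $\tau_a$ and a node $o_a$ at each inner vertex. There are finitely many labellings of each depth. A run is described by $\sigma$, the values $\delta$ in (2), and the vector

$$
\theta=\big(\xi(0),\,w(0),\dots,w(h-1),\,(\nu_a)_{a\text{ inner}}\big),\qquad\|\Phi_m\nu_a\|\le\|\Phi_{o_a}\nu_a\|\ \text{ for all }m,a. \tag{8}
$$

Indeed, (1) and (2) determine the states $x_a$, which do not involve $\bar y(-1)$ or the $\nu_a$. The value $\bar y_a$ held on arrival at $a$ is determined by (3), and

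$$
u_a=\bar y_a+\nu_a-E_{r_l}x_a-D_{2r_l}v(l). \tag{9}
$$

Conversely, every such triple $(\sigma,\delta,\theta)$ is a run. In these coordinates the protocol only confines $\theta$ to the cone (8), which does not depend on $f$.

The information (4) at a leaf $r$ is equivalent to a pair $(b_r,d_r)$. The *word* $b_r$ lists the modes, delays and nodes along $r$. The vector $d_r$ consists of $\bar y(-1)$ and the transmitted blocks of the $\nu_a$ along $r$, so it is a subvector of $\theta$. For positive weights $\gamma,\alpha_h,\beta$, define $R,J\ge0$ by

$$
\begin{aligned}
R(g;\theta)^2&=\sum_r\pi[r]\,\|z_r(\theta)-g(b_r,d_r)\|^2,\\
J(\theta)^2&=\gamma^2\sum_{l<h}\|w(l)\|^2+\alpha_h\|\xi(0)\|^2+\beta\sum_{a\text{ inner}}\|u_a\|^2 .
\end{aligned}\tag{10}
$$

Two properties hold uniformly in $\sigma$ and $\delta$.

- **(P1)** The functions $z_r$ and $J$ are Lipschitz in $\theta$ and vanish at zero, and $\|\theta\|\le cJ(\theta)$. The last bound follows by solving (9) for $\nu_a$, one level of the tree at a time. The constants depend on $f$ only through its Lipschitz constant.
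- **(P2)** The quotients $z_r(s\theta)/s$ and $J(s\theta)/s$ converge uniformly on $\|\theta\|\le1$, both as $s\to0^+$ and as $s\to\infty$. This holds because they are $z_r(\theta)$ and $J(\theta)$ computed with $f_{1/s}$ in place of $f$.

**Theorem 2.** *Let Assumption 1 hold, and fix $h$ and the weights in (10). Suppose that a Borel map $g$ satisfies $R(g;\theta)\le J(\theta)$ for all runs on $[0,h]$ and all $\pi\in\Pi$. For every $\varepsilon_0>0$ there are vectors $\psi_b$ of features and matrices $K_b$ such that $g'(b,d)=K_b\psi_b(d)$ satisfies $R(g';\theta)\le(1+\varepsilon_0)J(\theta)$ for the same runs and $\pi$.*

**Proof.** Fix $\varepsilon\in(0,1)$. No constant $c$ below depends on $\varepsilon$.

*Step 1: linear growth.* If a word $b$ has probability zero for all $\pi\in\Pi$, set $g(b,\cdot)=0$. For any other word and any $d$, take $\mathbf x(0)=0$ and $w=0$. Read $\bar y(-1)$ and the transmitted blocks along $b$ from $d$, and set all other entries of $\theta$ to zero. Then (8) holds, all $z_r$ vanish, and $\|\theta\|=\|d\|$. Choosing a $\pi$ that gives $b$ positive probability, we obtain $\|g(b,d)\|\le c\|d\|$.

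*Step 2: interpolation at one scale.* For $s>0$, round each coordinate of $d$ independently to one of its two neighbouring multiples of $s$, with probabilities that preserve its mean. Call the result $[d]_s$, and let $g^s(b,d)$ be the mean of $g(b,[d]_s)$. This is the multilinear interpolant of $g$, so it is continuous in $d$ and Borel in $s$. The two neighbours never have opposite signs, so rounding also preserves the mean of the $\ell_1$ norm. Step 1 therefore gives

$$
\|g^s(b,d)\|\le c\|d\|. \tag{11}
$$

Given $\theta$, round $\bar y(-1)$ and every transmitted block in this way. Then project each untransmitted block of $\nu_a$ onto the centred ball whose radius is the norm of the rounded block of $\nu_a$. The resulting vector $\theta'$ satisfies (8) with the same labelling. It also satisfies $\|\theta'-\theta\|\le cs$ and $z_r(\theta')=z_r(\theta)$. Since $R$ is a seminorm of the vector of errors, $R(g^s;\theta)$ is at most the mean of $R(g;\theta')$. By (P1),

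$$
R(g^s;\theta)\le J(\theta)+cs. \tag{12}
$$

*Step 3: very small and very large scales.* Put $\Lambda=e^{1/\varepsilon}/\varepsilon$. Choose $0<s_0<s_1$ so that the quotients in (P2) vary by at most $\varepsilon$ on each of the intervals $(0,\Lambda s_0]$ and $[s_1,\infty)$. Let $\bar s$ be the point of $[s_0,s_1]$ nearest to $s$, put $\vartheta=\bar s/s$, and define

$$
\tilde g^s(b,d)=\vartheta^{-1}g^{\bar s}(b,\vartheta d).
$$

These maps also satisfy (11). Suppose $\|\theta\|/\Lambda\le s\le\varepsilon\|\theta\|$. Then either $\vartheta=1$, or $\|\theta\|$ and $\vartheta\|\theta\|$ lie in the same one of the two intervals. Applying (12) at $\vartheta\theta$ gives

$$
R(\tilde g^s;\theta)\le\varepsilon\|\theta\|+\vartheta^{-1}\big(J(\vartheta\theta)+c\bar s\big)\le J(\theta)+c\varepsilon\|\theta\|. \tag{13}
$$

*Step 4: averaging over scales.* For $\rho>0$ put

$$
\bar g_\rho(b,d)=\varepsilon\int_{\rho/\Lambda}^{\varepsilon\rho}\tilde g^s(b,d)\,\frac{ds}{s}.
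$$

This is an average, since $\log(\varepsilon\Lambda)=1/\varepsilon$. Hence $\bar g_{\|\theta\|}$ obeys the final bound in (13).

The estimator does not know $\|\theta\|$, so we use $\hat g(b,d)=\bar g_{\|d\|}(b,d)$ instead, with $\hat g(b,0)=0$. For $0<\|d\|\le\|\theta\|$, the two ranges of integration differ by a set of logarithmic length at most $2\log(\|\theta\|/\|d\|)$. By (11) and the inequality $s\log(1/s)\le1$,

$$
\|\hat g(b,d)-\bar g_{\|\theta\|}(b,d)\|\le c\varepsilon\|d\|\log\frac{\|\theta\|}{\|d\|}\le c\varepsilon\|\theta\|.
$$

Both maps vanish at $d=0$. Thus $R(\hat g;\theta)\le J(\theta)+c\varepsilon\|\theta\|$ for every run.

*Step 5: finitely many features.* By dominated convergence, $\hat g(b,\cdot)$ is continuous away from zero. The substitution $s=\|d\|s'$ shows that $\hat g(b,d)/\|d\|$ depends only on $d/\|d\|$ in each of the regions $0<\|d\|\le s_0/\varepsilon$ and $\|d\|\ge\Lambda s_1$. Lemma 2 therefore applies to each of the finitely many words. It gives $g'$ with

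$$
R(g';\theta)\le J(\theta)+c\varepsilon\|\theta\|\le(1+c\varepsilon)J(\theta).
$$

Taking $\varepsilon$ small completes the proof. ∎

We now turn to the design. Fix the following data:

- a window length $H\ge1$;
- a vector $\psi_b$ of features for each word $b$ of depth at most $H$;
- an approximant $\hat f=F\psi_f$, where $\psi_f$ is a vector of features, with $\|f(x)-\hat f(x)\|\le\mu\|x\|$ and $0\le\mu\le1$;
- a degree bound $D$.

By Lemma 2, $\mu$ can be made arbitrarily small. For a feature, put $\psi(d,t)=\max_j(p_j^Td-q_jt)$, which equals $t\psi(d/t)$ for $t>0$. Choose $\bar t>0$ such that $\bar tq_j\ge\|p_j-p_{j'}\|$ whenever $j,j'$ are pieces of one feature in use and $q_j>0$. Then

$$
\psi(d,t)=\psi(d,\bar t)\qquad\text{for }\|d\|\le1,\ t\ge\bar t. \tag{14}
$$

For a labelling $\sigma$ of depth $h\le H$, let $\zeta$ be the vector of variables consisting of $\theta$, all states, held values, activations and perturbations on the tree, and the initial activations. It also contains one variable for each entry of $\psi_{b_r}$ at each leaf, and one for each entry of $\psi_f$ at each activation. Define the set $\mathcal K_\sigma$ of triples $(\zeta,t,\pi)$ by the following polynomial constraints.

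- **(a)** The linear recursions in (1) and (3), the equations (9), and the squared inequalities (8).
- **(b)** For each feature variable $\hat\psi$ with argument $d$: $\hat\psi\ge p_j^Td-q_jt$ for all $j$, and $\prod_j(\hat\psi-p_j^Td+q_jt)=0$. These say exactly that $\hat\psi=\psi(d,t)$.
- **(c)** For each activation $\varphi$, with state $x$ and feature variables $\hat\psi_f$: $\|\varphi-F\hat\psi_f\|^2\le(1+\mu)(\|Gx\|^2+\mu\|x\|^2)$.
- **(d)** $\|\zeta\|^2=1$, $0\le t\le\bar t$, $\pi\in\Pi$, and the redundant bound $\|\zeta\|^2+t^2+\sum_{i,j}\pi_{ij}^2\le1+\bar t^2+N$.

Write these constraints as $\chi_j\ge0$, counting an equality as two inequalities. Let $\mathcal Q_\sigma$ be the set of polynomials $\varsigma_0+\sum_j\varsigma_j\chi_j$, where the $\varsigma_j$ are sums of squares of degree at most $D$.

The state $\xi_r$ at a leaf is linear in $\zeta$. The error $z_r-K_{b_r}\hat\psi_{b_r}$ has the form $\Gamma_{\sigma r}(K)\zeta$, with $\Gamma_{\sigma r}$ affine in the gains. Let $J_\sigma(\zeta)^2$ be the quadratic form in (10), with

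$$
\alpha_h=\beta\quad(h<H),\qquad\alpha_H=\alpha/2 .
$$

**Theorem 3.** *Let Assumption 1 hold and let $\gamma>0$. Consider the following LMIs in scalars $\alpha,\beta>0$, gains $K_b$, symmetric matrices $X_{\sigma r}$ and Gram matrices. They are imposed for all labellings $\sigma$ of depth at most $H$ and all their leaves $r$:*

$$
\begin{pmatrix}X_{\sigma r}&\Gamma_{\sigma r}(K)^T\\ \Gamma_{\sigma r}(K)&I\end{pmatrix}\ge0, \tag{15}
$$

$$
J_\sigma(\zeta)^2-\sum_r\pi[r]\,\zeta^TX_{\sigma r}\zeta\in\mathcal Q_\sigma,\qquad
J_\sigma(\zeta)^2-\alpha\sum_r\pi[r]\,\|\xi_r\|^2\in\mathcal Q_\sigma . \tag{16}
$$

*(i) If they are feasible, then*

$$
\hat z(k)=K_b\psi_b(d) \tag{17}
$$

*is $\gamma$-admissible, where $(b,d)$ are the word and data of the last $\min(k,H)$ steps.*

*(ii) If $\gamma>\gamma^*$, there is $H_0$ such that, for every $H\ge H_0$, they are feasible once the $\psi_b$ contain suitable finite sets of features, $\mu$ is small enough, and $D$ is then taken large enough. For each fixed $\gamma_0>\gamma^*$, one can take $H_0=O\big(\log\frac1{\gamma-\gamma_0}\big)$ as $\gamma\downarrow\gamma_0$.*

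*Consequently, the infimum of the feasible levels is exactly $\gamma^*$.*

**Proof.** (i) Let $\zeta'\ne0$ collect the variables of a run on $[0,h]$, with the features evaluated at $t=1$. Constraint (c) holds because

$$
\|\varphi-\hat f(x)\|^2\le(\|Gx\|+\mu\|x\|)^2\le(1+\mu)(\|Gx\|^2+\mu\|x\|^2).
$$

Every argument of a feature is a subvector of $\zeta'$. By (14), the triple $\big(\zeta'/\|\zeta'\|,\ \min(1/\|\zeta'\|,\bar t),\ \pi\big)$ therefore lies in $\mathcal K_\sigma$. The polynomials in (16) are nonnegative there. They are homogeneous in $\zeta$ and independent of $t$, so they are nonnegative at $\zeta'$. By the Schur complement, (15) gives $X_{\sigma r}\ge\Gamma_{\sigma r}^T\Gamma_{\sigma r}$. Hence every run satisfies

$$
\mathbb E\|z(h)-\hat z(h)\|^2\le J^2,\qquad\alpha\,\mathbb E\|\xi(h)\|^2\le J^2\qquad(h\le H). \tag{18}
$$

Let $U(k)$ be the larger of $\mathbb E\|z(k)-\hat z(k)\|^2$ and $\alpha\mathbb E\|\xi(k)\|^2$, and put $e_l=\gamma^2\|w(l)\|^2+\beta N^H\|u(l)\|_\infty^2$. For $k<H$, (18) gives $U(k)\le\beta\|\xi(0)\|^2+\sum_{l<k}e_l$. For $k\ge H$, restarting at $k-H$ gives $U(k)\le\frac12U(k-H)+\sum_{l=k-H}^{k-1}e_l$. By induction,

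$$
U(k)\le2^{-\lfloor k/H\rfloor}\beta\|\xi(0)\|^2+\sum_{l<k}e_l .
$$

This implies both requirements of Definition 1.

(ii) Take $\gamma^*<\gamma_0<\gamma$ and a $\gamma_0$-admissible estimator. With the constants of Lemma 3 and Theorem 1, set $\alpha=\gamma_0^2/c_1$ and take $\beta>\max(\beta_1,\gamma_0^2)$. Choose $L$ with $\gamma_{(L)}<\gamma$, and any $H>L$ with

$$
c_1\lambda_1^{H-L}<\tfrac12,\qquad\beta_1\lambda_1^{H-L}<\alpha/2 .
$$

The least such $H-L$ does not depend on $\gamma$, so the formula for $\gamma_{(L)}$ gives the stated order of $H_0$.

Use the given estimator at depths $h<H$, and that of Theorem 1 at depth $H$. We have $\sum_{l<h}\|u(l)\|_\infty^2\le\sum_a\|u_a\|^2$. Thus (5), (6) and (7) give (18) with each of the three weights in $J$ strictly reduced. Apply Theorem 2 with the reduced weights. We obtain features, gains and $\varepsilon>0$ such that all runs of depth at most $H$ satisfy

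$$
R(K\psi;\theta)\le(1-\varepsilon)J(\theta),\qquad\Big(\alpha\sum_r\pi[r]\|\xi_r\|^2\Big)^{1/2}\le(1-\varepsilon)J(\theta). \tag{19}
$$

Any additional features receive zero gains. Multiplying a run by $t>0$ shows that (19) also holds for the network with $f_t$ in place of $f$ and the estimator $K\psi(\cdot,t)$. The cone (8) does not depend on $t$, so the case $t=0$ follows by continuity.

Now let $(\zeta,t,\pi)\in\mathcal K_\sigma$, and let $\theta$ be the corresponding subvector of $\zeta$. We have $\|F\psi_f(x,t)-f_t(x)\|\le\mu\|x\|$. By (c), each activation in $\zeta$ can therefore be written as

$$
\varphi=f_t(x)+\|Gx\|\delta+\varphi',\qquad\|\delta\|\le1,\quad\|\varphi'\|\le c\sqrt\mu\,\|x\|.
$$

In particular, $\theta=0$ would force $\zeta=0$, so $\theta\ne0$.

Compare $\zeta$ with the exact run of the $f_t$-network having the same $(\sigma,\delta,\theta)$. Their data $d_r$ and held values coincide. By induction on the depth, their states and perturbations differ by at most $c\sqrt\mu\|\theta\|$, where $c$ is independent of $t$ and $\hat f$. Hence $J$ and the left sides of (19) change by at most $c\sqrt\mu\|\theta\|$. By (P1), the margin in (19) is at least $\varepsilon\|\theta\|/c$.

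For small $\mu$, both polynomials in (16) are therefore positive on $\mathcal K_\sigma$ when $X_{\sigma r}=\Gamma_{\sigma r}^T\Gamma_{\sigma r}$. This choice satisfies (15). Lemma 1, applied to the finitely many labellings, gives (16) for large $D$. ∎

**Algorithm 1.** Given $\gamma$, fix an enumeration of the features in each dimension, and approximants $\hat f_j$ with error bounds $\mu_j\to0$. Set $s=1$.

1. Test (15)–(16) for all $H,j,D,s'\le s$, using $\hat f_j$ and the first $s'$ features for each word.
2. If some test is feasible, output (17). Otherwise increase $s$ by one and return to Step 1.

By Theorem 3, the algorithm stops whenever $\gamma>\gamma^*$. Each test is convex, and $\gamma^2$ can be minimized directly because it enters linearly. The number of labellings can be doubly exponential in $H$, and we claim no bound on $D$ or on the number of features.

We now compare Theorem 3 with [1]. The observer there copies the dynamics of $\bar x(k)=(x(k),\bar y(k-1))$, adds a gain $K_{r_k,o(k)}$ times the output residual, and returns $\hat z=\bar M_{r_k}\hat x$, where $\bar M_i=(M_i\ \ 0)$. Put $\eta=(\bar x,\bar x-\hat x)$, $\eta_+=\eta(k+1)$ and $\eta_\tau=\eta(k-\tau(k))$. Call matrices $P_{i,o}>0$ and $Z>0$ a *quadratic certificate of level $\gamma_0$* if the following two conditions hold.

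- **(C1)** For $u=0$, the quadratic form
$$
\sum_j\pi_{ij}\,\eta_+^TP_{j,o_j}\eta_+-\eta^TP_{i,o}\eta+(1+\tau_2-\tau_1)\eta^TZ\eta-\eta_\tau^TZ\eta_\tau-\|w\|^2
$$
in $\eta,\eta_\tau,w$ and the activation terms becomes negative definite after subtracting bounded nonnegative multiples of the nonpositive sector and protocol forms. This holds uniformly in $\pi\in\Pi$, $i$, $o$ and the next nodes $o_1,\dots,o_N$.
- **(C2)** $\operatorname{diag}\{0,\bar M_i^T\bar M_i\}<\gamma_0^2P_{i,o}$ for all $i,o$.

This is what the conditions of [1, Theorems 2 and 3] express, once their misprints are corrected and the next node is allowed to depend on the next mode. In addition, [1] requires $P_{i,o}=\operatorname{diag}\{P_{1i,o},P_{1i,o}\}$.

**Corollary 1.** *Let Assumption 1 hold, and suppose that a quadratic certificate of level $\gamma_0$ exists. Then (15)–(16) have a feasible member at a level below $\gamma_0$ in each of the following cases.*

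*(i) $G=0$, and the increments of $f$ satisfy the sector condition.*

*(ii) The activation is described by the sector condition as in Remark 1, and $P_{i,o}$ has the block form required in [1]. In this case even $\hat z\equiv0$ is admissible at a level below $\gamma_0$.*

**Proof.** (i) Start the observer at zero, and use the functional of [1],

$$
V(k)=\eta^T(k)P_{r_k,o(k)}\eta(k)+\sum_{l=k-\tau(k)}^{k-1}\eta^T(l)Z\eta(l)+\sum_{j=k-\tau_2+1}^{k-\tau_1}\sum_{l=j}^{k-1}\eta^T(l)Z\eta(l).
$$

The form in (C1) bounds the conditional mean of $V(k+1)-V(k)-\|w(k)\|^2$. The perturbation $u$ enters $\eta_+$ and $\nu$ linearly, so its cross terms can be absorbed by negative definiteness. For some $\varepsilon>0$ we obtain

$$
\mathbb EV(k+1)\le\mathbb EV(k)-\varepsilon\mathbb E\|\eta(k)\|^2+\|w(k)\|^2+c\|u(k)\|_\infty^2. \tag{20}
$$

By (C2), $\|z-\hat z\|^2\le\gamma_1^2V$ for some $\gamma_1<\gamma_0$. Summing (20) gives (5) at level $\gamma_1$.

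For $w=0$ and $u=0$, use $V(k)\le c\sum_{j=0}^{\tau_2}\|\eta(k-j)\|^2$ and the monotonicity of $\mathbb EV$. Summing (20) over $\tau_2+1$ steps gives $(1+\varepsilon/c)\mathbb EV(k+1)\le\mathbb EV(k-\tau_2)$, which proves requirement 1). Thus $\gamma^*\le\gamma_1$, and Theorem 3 applies.

(ii) Let the second block of $\eta$ evolve by the error equation, with the linear activation $\frac12(F_1+F_2)x$ applied to the error. This activation satisfies the sector condition, so (20) holds along every run. The two blocks of $P_{i,o}$ are equal, so (C2) gives $\|z\|^2\le\gamma_1^2\bar x^TP_{1i,o}\bar x\le\gamma_1^2V$. The argument of (i) now applies to $\hat z\equiv0$. ∎

The last theorem explains why the exact condition is a growing family of LMIs.

**Theorem 4.** *Consider networks with rational data.*

*(i) It is undecidable whether $\gamma^*<\infty$, even with one mode and the saturation activation.*

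*(ii) It is NP-hard to decide whether $\gamma^*>0$, even with $B_i=C_i=0$, three modes and known $\pi$.*

**Proof.** (i) It is undecidable whether some iterate of $x\mapsto\operatorname{sat}(Bx)$ vanishes identically [15]. This property, nilpotence, is equivalent to nilpotence of $x\mapsto B\operatorname{sat}(x)$. The latter map is Lipschitz, has bounded range, and equals $B$ near zero. It is therefore nilpotent if and only if it is exponentially stable and $B$ is a nilpotent matrix. Take it as the network (1), with $G$ and all other matrices zero. Exponential stability is then equivalent to $\gamma^*<\infty$.

(ii) Given a nonzero $e\in\mathbb Z^n$, the Partition problem [20] asks whether $e^Ts=0$ for some $s\in\{\pm1\}^n$. Put $\varepsilon=1/(4n\|e\|_1)$, write $x=(x_0,d)\in\mathbb R\times\mathbb R^n$, and define

$$
\Delta_0(d)=(e^Td)^2-\varepsilon\|d\|^2,\qquad\Delta_j(d)=(1-\varepsilon)\|d\|^2-nd_j^2\quad(1\le j\le n).
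$$

The modes move as $1\to2\to3\to3$. The next state is $\omega$ in mode 1, $x$ in mode 2, and zero in mode 3. Let $z=x_0$ in mode 3 and $z=0$ otherwise. Take $E_1=E_3=0$ and $D_{2i}=0$.

In mode 2, a distinguished node measures $d$ with weight $nI$. For each $0\le j\le n$, another node measures $x$, together with $e^Td$ if $j=0$. Give it positive diagonal weights so that its squared weighted norm is $n\|d\|^2+x_0^2+\Delta_j(d)$.

Suppose $e^Ts=0$ for a sign vector $s$. Then $\Delta_j(s)=-\varepsilon n$ for all $j$. From $r_0=1$ and zero initial data, the two inputs $\omega(0)=(\pm\frac12\sqrt{\varepsilon n},s)$ both make the distinguished node transmit. They give the same data and opposite nonzero values of $z(2)$. Hence $\gamma^*>0$.

Suppose no such $s$ exists. We claim that no $d$ with $\|d\|^2=n$ has all $\Delta_j(d)\le0$. Such a vector would satisfy $1-\varepsilon\le d_j^2\le1+(n-1)\varepsilon$. Its sign vector would then satisfy

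$$
|e^Ts|\le\sqrt{\varepsilon n}+n\varepsilon\|e\|_1\le\tfrac34 ,
$$

forcing $e^Ts=0$. This proves the claim.

By homogeneity and compactness, some other node's weighted norm therefore exceeds that of the distinguished node by at least $\|x\|/c$. Put $\rho=\|\xi(0)\|+\max_{l<k}\|u(l)\|_\infty$. The held values on entering mode 2 are $O(\rho)$, so the distinguished node can be selected there only if $\|x\|\le c\rho$. At the next instant, return zero if it was selected, and otherwise read $x_0$ from the packet. Return zero at all other times. The error is $O(\rho)$, and without inputs all signals vanish after a bounded time. Hence $\gamma^*=0$. ∎

Feasibility of a rational LMI is decidable. By (i), no single LMI computable from the data can characterize solvability. By (ii), no polynomial-time method approximates $\gamma^*$ within any factor unless P = NP.

## 4 A Numerical Example

The following example is solved in closed form. It has three neurons, four modes and four sensor nodes, with $Q_m=I$ and

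$$
\pi=\begin{pmatrix}?&?&0&0\\0&0&1&0\\0&0&0&1\\0&0&0&1\end{pmatrix},\qquad A_2=A_3=D_{11}=I,\qquad M_4=(0\ \ 0\ \ 1).
$$

All other matrices vanish, except $E_2$ and $E_3$. In mode 2, node 1 measures $p=(x_1,x_2,x_1-x_2)$ and the other nodes measure zero. In mode 3, node 1 measures zero and the others measure

$$
y_2=\begin{pmatrix}2x_3-x_1\\x_2\\x_1-x_2\end{pmatrix},\quad
y_3=\begin{pmatrix}x_1\\2x_3-x_2\\x_1-x_2\end{pmatrix},\quad
y_4=\begin{pmatrix}x_1\\x_2\\2x_3-x_1-x_2\end{pmatrix}.
$$

Each of these three maps is invertible. For $m=2,3,4$, the differences $\|y_m\|^2-\|p\|^2$ are

$$
4x_3(x_3-x_1),\qquad4x_3(x_3-x_2),\qquad4(x_3-x_1)(x_3-x_2). \tag{21}
$$

All three are nonpositive exactly when $x_3$ is the median of $0,x_1,x_2$.

**The optimal level is zero.** Set $\hat z(k)=0$ unless $(r_{k-2},r_{k-1},r_k)=(2,3,4)$. In that case, if $o(k-1)\ne1$, recover $x_3$ by inverting the transmitted packet. If $o(k-1)=1$, return the median of zero and the first two entries of $\bar y_1(k-2)$.

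Put $\rho=\|\xi(0)\|+\max_{l<k}\|u(l)\|_\infty$. If $r_0\ne1$, all signals are $O(\rho)$. If $r_0=1$, an error can occur only after the modes $(2,3,4)$, during which the state is $x=\omega(k-3)$.

At time $k-2$, node 1 either transmits or has deviation $O(\rho)$. Hence $\bar y_1(k-2)=p+O(\rho)$, and the other held values are $O(\rho)$. If $o(k-1)\neq1$, the error is $O(\rho)$.

If $o(k-1)=1$, the protocol gives $\|y_m\|\le\|p\|+O(\rho)$. Each product in (21) is then at most $c\rho(\|x\|+\rho)$. When $x_3$ exceeds the median, the product formed with the two smallest of $0,x_1,x_2$ is at least the squared distance from $x_3$ to the median. The opposite case is symmetric. The median is Lipschitz, so for every $\gamma>0$,

$$
|z(k)-\hat z(k)|^2\le c\rho(\|x\|+\rho)\le\gamma^2\|\omega(k-3)\|^2+\Big(c+\frac{c^2}{4\gamma^2}\Big)\rho^2 .
$$

Without inputs, all signals vanish after a bounded time. Thus $\gamma^*=0$, and Algorithm 1 succeeds for every $\gamma>0$.

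**Scheduled linear gains cannot approach it.** Consider any estimator that is affine in the received values for each history of modes, delays and nodes. This class contains the observer of [1], and also linear filters of any order with history-dependent gains.

Take $r_0=1$, $\pi_{12}=1$, $\xi(0)=0$ and $u=0$, and resolve ties in favour of node 1. For each

$$
\omega(0)\in\{(0,0,0),\ (1,0,0),\ (0,1,0),\ (1,1,1)\},
$$

with no other disturbance, node 1 transmits at every instant. On these four runs, $\hat z(3)=\kappa_0+\kappa_1x_1+\kappa_2x_2$ with common coefficients. The $L_2$-$L_\infty$ bound forces

$$
\kappa_0=0,\qquad|\kappa_1|\le\gamma,\qquad|\kappa_2|\le\gamma,\qquad|1-\kappa_1-\kappa_2|\le\sqrt3\,\gamma .
$$

Hence $\gamma\ge2-\sqrt3$. Finally, the input $\omega(0)=(0,0,1)$ shows that $\hat z\equiv0$ has level at least 1. With Corollary 1, this gives the following comparison, in the normalization of (5).

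| Design | Level |
|---|---|
| Certified by [1, Theorem 3] | at least $1$ |
| Any scheduled affine estimator | at least $2-\sqrt3\approx0.268$ |
| Theorem 3 | every $\gamma>0$ |

## 5 Conclusions

Under Assumption 1, the optimal $L_2$-$L_\infty$ level over all estimators satisfying Definition 1 is the infimum of a family of convex problems. It is approached by finite-memory piecewise-linear estimators, which can outperform every scheduled linear estimator by an unbounded factor. The result concerns exactness rather than efficiency. Bounds on the number of features and on the degree remain open, as does the extension to unstable networks.
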